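# ONE EXPANSION, TWO JACOBIANS: A SHORT PROOF OF SECOND-ORDER MATCHING FOR FAST WEIGHTS IN FAST WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

`FF-TTT` is a chunk-parallel test-time training (TTT) update that combines feature transport with a triangular solve. Its main guarantee is that the output layer agrees with token-sequential gradient descent through second order, so that the whole second-order error consists of two explicit first-layer interactions. The existing proof expands the solve in a Neumann series, bounds the tail by counting index chains, perturbs the leading terms, and compares them with explicit Hessian blocks. We replace these steps by the chain rule. `FF-TTT` is itself a token-level recurrence, and at the start of a block the Jacobian of its update field is the Hessian with the first block row set to zero. The standard expansion of sequential gradient descent therefore applies to `FF-TTT` as well, and the theorem follows. The remainder is uniform in the block size, and the same proof covers token-wise step sizes and SwiGLU or deeper feature maps.

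## 1 INTRODUCTION

A TTT layer remembers its context by fitting a small network to the tokens it has read (Sun et al., 2024). One gradient step per token is hard to parallelize, so implementations usually freeze the point at which gradients are evaluated for a whole block. The paper *Fast Weights in Fast Weights* (Anonymous, 2026), cited below as FW, restores part of the lost dependence. Its update, `FF-TTT`, corrects the hidden features to first order and runs the delta rule on the corrected features.

The main theorem of FW (Propositions 3.2 and 4.1 with Corollaries A.1 and A.9) says exactly what is restored. At second order, sequential and mini-batch TTT differ by four layer-wise interactions $\mathcal A_{\alpha\beta}$. `FF-TTT` recovers $\mathcal A_{21}$ and $\mathcal A_{22}$ and omits $\mathcal A_{11}$ and $\mathcal A_{12}$. FW proves this by two different calculations, one for the sequential recurrence and one for the parallel solve, and then checks that their coefficients coincide. *RQ: Can a single calculation give both expansions and explain why they agree?*

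It can. Through second order, a small-step recurrence depends only on the values and Jacobians of its update fields at the initial state. Feature transport replaces the feature map by its tangent map, which changes neither the value nor the Jacobian of the output-layer update. Freezing the first-layer gradient keeps its value and makes its Jacobian zero.

The theorem and the algorithm are due to FW, and the expansion we use is classical. This paper contributes the reduction of one to the other:

- We write `FF-TTT` as a recurrence on both layers whose entrance Jacobian is a projection of the Hessian (Section 4.1).
- We deduce the full theorem from one elementary lemma, without expanding a matrix inverse, computing a Hessian block, or proving a stability estimate between two trajectories (Section 4.2). Appendices A.1 and A.2 contain the entire proof.
- The token-wise and SwiGLU versions, which FW treats separately, become instances of one statement. The guarantee for intra-block reads follows in a few lines (Section 4.3).

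## 2 BACKGROUND AND RELATED WORK

### 2.1 Test-Time Training

Fix a block of $b$ tokens with keys $k_t$, values $v_t$ and queries $q_t$. The fast weights are $W=(\theta,M)$, which FW writes as $(\boldsymbol W_1,\boldsymbol W_2)$. The block starts at $W_0=(\theta_0,M_0)$, and token $t$ has loss

$$\ell_t(\theta,M)=\tfrac12\|M\,h(\theta;k_t)-v_t\|^2 .$$

The two-layer MLP has feature map $h(\theta;x)=\phi(\theta x)$. For SwiGLU, $\theta$ is a pair of matrices $(\theta',\theta'')$ and $h(\theta;x)=\mathrm{SiLU}(\theta'x)\odot\theta''x$. We leave $h$ general and write

$$g_t=\nabla\ell_t(W_0),\qquad H_t=\nabla^2\ell_t(W_0),\qquad h_t=h(\theta_0;k_t),\qquad J_t=D_\theta h(\theta_0;k_t).$$

In the blocks $g_{\alpha,t}$ and $H_{\alpha\beta,t}$, index 1 refers to $\theta$ and index 2 to $M$. The step sizes form diagonal matrices $\Omega_t=\mathrm{diag}(\Omega_{1,t},\eta_{2,t}I)$ with entries in $[0,\eta_{\max}]$. By *constant steps* we mean $\Omega_t=\mathrm{diag}(\eta_1I,\eta_2I)$.

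**Sequential and mini-batch updates.** Both start from $W_0$:

$$W_t^{\rm seq}=W_{t-1}^{\rm seq}-\Omega_t\nabla\ell_t(W_{t-1}^{\rm seq}),\qquad W_t^{\rm mb}=W_0-\sum_{i\le t}\Omega_ig_i. \tag{1}$$

**The `FF-TTT` update.** The first-layer prefix and the transported features are

$$\Delta_t=-\sum_{i\le t}\Omega_{1,i}\,g_{1,i},\qquad \widetilde h_t=h_t+J_t\Delta_{t-1}. \tag{2}$$

For the MLP, $J_t\Delta=\phi'(\theta_0k_t)\odot(\Delta k_t)$, so (2) is FW's equation 16. For SwiGLU it is FW's equation 66. Put $\widetilde\Phi=[\widetilde h_1,\dots,\widetilde h_b]$, $V=[v_1,\dots,v_b]$ and $\Lambda=\mathrm{diag}(\eta_{2,1},\dots,\eta_{2,b})$, and let $\mathcal U$ extract the strict upper triangle of a matrix. `FF-TTT` solves the unit triangular system

$$Z\big(I+\mathcal U(\widetilde\Phi^\top\widetilde\Phi\Lambda)\big)=(V-M_0\widetilde\Phi)\Lambda \tag{3}$$

for $Z=[z_1,\dots,z_b]$. Its states are

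$$W_t^{\rm FF}=(\theta_t^{\rm FF},M_t^{\rm FF})=\Big(\theta_0+\Delta_t,\;M_0+\sum_{i\le t}z_i\widetilde h_i^\top\Big), \tag{4}$$

and it passes $W_b^{\rm FF}$ to the next block. System (3) is the chunkwise form (Yang et al., 2024) of the delta rule (Schlag et al., 2021), based on the WY representation (Bischof & Van Loan, 1987).

### 2.2 Small-Step Expansions and Approximate Jacobians

The expansion of consecutive gradient steps into Hessians applied to earlier gradients appears in the analysis of Reptile (Nichol et al., 2018, Section 5.1) and in backward error analysis of SGD (Smith et al., 2021; Rosca, 2023). Comparing methods through such expansions is the usual way to obtain order conditions (Hairer et al., 2006). Lemma 3.2 below is this expansion for general update fields, and its proof is essentially that of FW's Proposition 3.2.

Zheng et al. (2017) correct stale gradients with an approximate Hessian. Closest in viewpoint, Gonzalez et al. (2026) classify parallel solvers for nonlinear recurrences by the matrix that each substitutes for the true Jacobian. Within TTT, Loo et al. (2026) iterate linear-attention and delta-rule passes and prove convergence of that iteration, and Xu (2026) uses small-step expansions to study interactions among stored targets. We know of no proof of the `FF-TTT` theorem outside FW.

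## 3 SECOND-ORDER ANALYSIS OF A BLOCK

We work under FW's smoothness hypothesis.

**Assumption 3.1 (Local smoothness).** *There is a fixed neighborhood of $W_0$ on which all $\ell_t$ are $C^3$, with a common bound on their first three derivatives. The steps satisfy $b\eta_{\max}\le c$, where $c$ is any fixed constant for which the sequential iterates stay in that neighborhood.*

The entrance data $M_0,h_t,J_t,v_t$ are taken to be uniformly bounded. Implied constants never depend on $b$ or on the step sizes. Appendix A gives the conventions in full.

**Lemma 3.2 (Block expansion).** *Let $b\eta_{\max}\le c$ and $W_t=W_{t-1}-\Omega_tF_t(W_{t-1})$, where $F_t(W_0)=g_t$. Suppose the iterates stay in a fixed neighborhood of $W_0$ on which the $F_t$ and their first two derivatives are uniformly bounded. With $B_t=DF_t(W_0)$, for every $n\le b$,*

$$W_n-W_n^{\rm mb}=\sum_{i<t\le n}\Omega_tB_t\Omega_ig_i+\mathcal O(n^3\eta_{\max}^3). \tag{5}$$

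Appendix A.1 proves the lemma. The fields $F_t$ need not be gradients and $B_t$ need not be symmetric, which is what allows us to apply it to `FF-TTT`.

## 4 FF-TTT AS A SEQUENTIAL METHOD

### 4.1 The Update Field

Let $\psi_t(M,y)=(My-v_t)y^\top$. Sequential TTT and `FF-TTT` are recurrences of the form in Lemma 3.2, with the respective fields

$$\nabla\ell_t(\theta,M)=\Big(\nabla_\theta\ell_t(\theta,M),\;\;\psi_t\big(M,\,h(\theta;k_t)\big)\Big), \tag{6}$$

$$F_t^{\rm FF}(\theta,M)=\Big(g_{1,t},\;\;\psi_t\big(M,\,h_t+J_t(\theta-\theta_0)\big)\Big). \tag{7}$$

Passing from (6) to (7) freezes the first component and replaces $h$ by its tangent map in the second. With the projection $P(\theta,M)=(0,M)$, the two Jacobians at $W_0$ are therefore

$$H_t=\begin{pmatrix}H_{11,t}&H_{12,t}\\H_{21,t}&H_{22,t}\end{pmatrix}\qquad\text{and}\qquad PH_t=\begin{pmatrix}0&0\\H_{21,t}&H_{22,t}\end{pmatrix}.$$

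### 4.2 Second-Order Matching

**Theorem 4.1 (FW).** *Let $\mathcal I_n=\sum_{i<t\le n}\Omega_tH_t\Omega_ig_i$. Under Assumption 3.1, for every $n\le b$,*

$$W_n^{\rm seq}-W_n^{\rm mb}=\mathcal I_n+\mathcal O(n^3\eta_{\max}^3),\qquad W_n^{\rm FF}-W_n^{\rm mb}=P\,\mathcal I_n+\mathcal O(n^3\eta_{\max}^3). \tag{8}$$

*In particular, for constant steps and $\mathcal A_{\alpha\beta}=\sum_{i<t\le b}H_{\alpha\beta,t}\,g_{\beta,i}$,*

$$M_b^{\rm FF}=M_0-\eta_2\sum_{t=1}^b g_{2,t}+\eta_1\eta_2\mathcal A_{21}+\eta_2^2\mathcal A_{22}+\mathcal O(b^3\eta_{\max}^3), \tag{9}$$

$$M_b^{\rm seq}-M_b^{\rm FF}=\mathcal O(b^3\eta_{\max}^3),\qquad \theta_b^{\rm seq}-\theta_b^{\rm FF}=\eta_1^2\mathcal A_{11}+\eta_1\eta_2\mathcal A_{12}+\mathcal O(b^3\eta_{\max}^3). \tag{10}$$

Appendix A.2 verifies the claims of Section 4.1 and proves the theorem.

The first identity in (8) contains FW's Proposition 3.2 and Corollary A.1. Equation (9) is its Proposition 4.1, and (10) is its Corollary A.9. Because $h$ and $\Omega_t$ are general, the SwiGLU case (Corollary D.1) and token-wise steps (Remark A.11) are included. Setting $\eta_1=0$ in (9) gives the expansion of the fixed-feature solve (FW's equation 14), which was an input to the original proof.

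### 4.3 Reads and a Finer Remainder

FW supplements the theorem with two small-step statements, in Corollary A.10 and in the discussion after Lemma A.7. We recover both, although the theorem needs neither. Let $\hat h_t=h(\theta_0;q_t)$ and $\hat J_t=D_\theta h(\theta_0;q_t)$. The two methods return the reads

$$o_t^{\rm seq}=M_t^{\rm seq}\,h(\theta_t^{\rm seq};q_t),\qquad o_t^{\rm FF}=M_t^{\rm FF}(\hat h_t+\hat J_t\Delta_{t-1}).$$

Like FW's arguments for these statements, ours use a Taylor expansion of the feature map itself.

**Corollary 4.2.** *Take constant steps under Assumption 3.1. Suppose $\hat h_t,\hat J_t$ are uniformly bounded, and that along the sequential trajectory $h(\cdot\,;k_t)$ and $h(\cdot\,;q_t)$ differ from their tangent maps at $\theta_0$ by $\mathcal O(\|\theta-\theta_0\|^2)$. Then:*

*(i) $o_t^{\rm FF}-o_t^{\rm seq}=\eta_1M_0\hat J_tg_{1,t}+\mathcal O(t^2\eta_{\max}^2)$. For the untransported read $M_t^{\rm FF}\hat h_t$, the same formula holds with $\sum_{i\le t}g_{1,i}$ in place of $g_{1,t}$.*

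*(ii) $M_b^{\rm seq}-M_b^{\rm FF}=\mathcal O(b^3\eta_1\eta_2\eta_{\max})$.*

## 5 DISCUSSION

Table 1 compares the two proofs. They share the expansion of sequential descent and the equivalence between the solve and the delta rule. Beyond these, the present proof needs only a boundedness check and the chain rule.

**Table 1:** Ingredients in the proof of Theorem 4.1.

| Ingredient | FW | This paper |
|---|---|---|
| Expansion of a sequential recurrence | Prop. 3.2, Cor. A.1 | Lemma 3.2 |
| The solve equals the delta rule | Lemma A.2 | One column of (3) |
| Size bounds for `FF-TTT` | Lemma A.8, App. A.4 | Iterates are bounded |
| Neumann series and chain counting | Lemma A.5 | Not needed |
| Perturbing the series terms in $\eta_1$ | Equations 35–38 | Not needed |
| Identifying $\mathcal A_{21}$ and $\mathcal A_{22}$ | Explicit Hessian blocks | Chain rule |

The discussion after FW's Lemma A.7 suggests a second route: estimate the error in the transported features, then propagate it through a stability bound for the delta rule. This gives the finer remainder, and our proof of Corollary 4.2(ii) follows it. As a proof of the theorem, it still requires the two shared ingredients and the size bounds. It then adds two error estimates and a second-order bound on the feature map. Appendix A.2 needs none of these additions.

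## 6 CONCLUSION

`FF-TTT` recovers exactly the two output-layer interactions because its update field keeps exactly the output-layer row of the Hessian. Once the parallel update is read as a recurrence, one Taylor expansion gives both the matching statement and the residual.

## A THEORETICAL RESULTS AND PROOFS

**Conventions.** Vectors and weights carry the Euclidean (Frobenius) norm, and derivatives carry operator norms. The constant $C$ and all implied constants depend only on the data in Assumption 3.1 and on bounds for $M_0,h_t,J_t,v_t$. In Lemma 3.2 and Corollary 4.2 they depend on the bounds assumed there.

These are the entrance bounds used in FW's proof. For the MLP, $\|J_t\|\le\|\phi'(\theta_0k_t)\|_\infty\|k_t\|$, and $v_t=M_0h_t-r_t$ with $r_t$ the entrance residual. FW does not list $M_0$ among its bounded quantities, but uses its boundedness to estimate $\widetilde r_t-r_t$ in its Appendix A.4.

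If $F$, $DF$ and $D^2F$ are bounded on a fixed neighborhood of $W_0$, then throughout that neighborhood

$$F(W)=F(W_0)+DF(W_0)(W-W_0)+\mathcal O(\|W-W_0\|^2). \tag{11}$$

This is Taylor's theorem on a fixed ball around $W_0$, and outside the ball it follows from boundedness. Convexity of the neighborhood is therefore not required.

### A.1 Proof of Lemma 3.2

*Proof.* Put $\varepsilon=n\eta_{\max}\le c$. The fields are bounded, so $W_m-W_0=\mathcal O(\varepsilon)$ for all $m\le n$. Summing the recurrence and applying (11) gives

$$W_m-W_m^{\rm mb}=-\sum_{t\le m}\Omega_t\big(F_t(W_{t-1})-g_t\big)=-\sum_{t\le m}\Omega_tB_t(W_{t-1}-W_0)+\mathcal O(\varepsilon^3). \tag{12}$$

The right side is $\mathcal O(\varepsilon^2)$. Taking $m=t-1$ therefore shows that

$$W_{t-1}-W_0=-\sum_{i<t}\Omega_ig_i+\mathcal O(\varepsilon^2).$$

Inserting this into (12) with $m=n$ gives (5). □

### A.2 Proof of Theorem 4.1

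*Proof.* Lemma 3.2 with $F_t=\nabla\ell_t$ gives the first identity in (8). For the second, we apply the lemma to the field (7).

*Recurrence.* Column $t$ of (3) reads

$$z_t+\eta_{2,t}\sum_{i<t}z_i\,\widetilde h_i^\top\widetilde h_t=\eta_{2,t}(v_t-M_0\widetilde h_t).$$

By (4), this says $z_t=\eta_{2,t}(v_t-M_{t-1}^{\rm FF}\widetilde h_t)$, so

$$M_t^{\rm FF}=M_{t-1}^{\rm FF}-\eta_{2,t}\,\psi_t(M_{t-1}^{\rm FF},\widetilde h_t). \tag{13}$$

Together with (2), this is $W_t^{\rm FF}=W_{t-1}^{\rm FF}-\Omega_tF_t^{\rm FF}(W_{t-1}^{\rm FF})$.

*Boundedness.* Since $b\eta_{\max}\le c$, both $\Delta_t$ and $\widetilde h_t$ are $\mathcal O(1)$. By (13), each step multiplies $1+\|M^{\rm FF}\|$ by at most $1+C\eta_{\max}$, so the total factor is at most $e^{Cc}$. The iterates thus stay in a fixed ball. On that ball $F_t^{\rm FF}$ and its derivatives are uniformly bounded, because it is a polynomial of degree at most three with bounded coefficients.

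*Jacobian.* The first component of $F_t^{\rm FF}$ is the constant $g_{1,t}$. The maps $h(\theta;k_t)$ and $h_t+J_t(\theta-\theta_0)$ have the same value and derivative at $\theta_0$. By the chain rule, so do the second components of (6) and (7) at $W_0$. Hence

$$F_t^{\rm FF}(W_0)=g_t,\qquad DF_t^{\rm FF}(W_0)=PH_t.$$

Since $P$ commutes with $\Omega_t$, Lemma 3.2 gives the second identity in (8).

For constant steps, block $\alpha$ of $\mathcal I_b$ is $\sum_\beta\eta_\alpha\eta_\beta\mathcal A_{\alpha\beta}$ by definition. The second identity in (8) then gives (9), and subtracting it from the first gives (10). □

### A.3 Proof of Corollary 4.2

*Proof.* (i) Put $\varepsilon=t\eta_{\max}$. By (8), $W_t^{\rm seq}=W_t^{\rm FF}+\mathcal O(\varepsilon^2)$, and both states equal $W_0+\mathcal O(\varepsilon)$. The hypothesis on $h(\cdot\,;q_t)$ then gives

$$o_t^{\rm seq}=M_t^{\rm FF}(\hat h_t+\hat J_t\Delta_t)+\mathcal O(\varepsilon^2).$$

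Subtracting this from $o_t^{\rm FF}$ leaves $M_t^{\rm FF}\hat J_t(\Delta_{t-1}-\Delta_t)$, and subtracting it from $M_t^{\rm FF}\hat h_t$ leaves $-M_t^{\rm FF}\hat J_t\Delta_t$, each up to $\mathcal O(\varepsilon^2)$. Replacing $M_t^{\rm FF}$ by $M_0$ costs another $\mathcal O(\varepsilon^2)$. Both formulas now follow from (2).

(ii) We have $\theta_t^{\rm seq}-\theta_0=\mathcal O(b\eta_1)$ and

$$\theta_t^{\rm seq}-\theta_0-\Delta_t=-\eta_1\sum_{i\le t}\big(\nabla_\theta\ell_i(W_{i-1}^{\rm seq})-g_{1,i}\big)=\mathcal O(b^2\eta_1\eta_{\max}).$$

The hypothesis on $h(\cdot\,;k_t)$ gives $h(\theta_{t-1}^{\rm seq};k_t)-\widetilde h_t=\mathcal O(b^2\eta_1\eta_{\max})$. Let $d_t=\|M_t^{\rm seq}-M_t^{\rm FF}\|$. The maps $\psi_t$ are uniformly Lipschitz on bounded sets, so (6) and (13) yield

$$d_t\le(1+C\eta_2)\,d_{t-1}+Cb^2\eta_1\eta_2\eta_{\max},\qquad d_0=0.$$

Therefore $d_b\le Ce^{Cc}\,b^3\eta_1\eta_2\eta_{\max}$. □

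## LIMITATIONS

Like the original, the theorem is informative only when $b\eta_{\max}$ is small. We do not revisit FW's large-step stability bound or its experiments. Its backward-error interpretation is derived from the first identity in (8) and is unaffected by the change of proof.
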